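\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal A}
\newcommand{\Hs}{\mathcal H}
\newcommand{\G}{\mathcal G}
\newcommand{\Pf}{\mathcal P}
\newcommand{\val}{\operatorname{val}}
\newcommand{\ME}{\textsc{Min-Envy}}
\newcommand{\HME}{\textsc{Happy Min-Envy}}
\newcommand{\GAP}{\textsc{Gap-Envy}}
\newcommand{\defproblem}[3]{\begin{center}\fbox{\begin{minipage}{0.93\textwidth}
\underline{#1}\\[1mm]\textbf{Input:} #2\\\textbf{Question:} #3\end{minipage}}\end{center}}

\title{Graphical House Allocation Parameterized by Vertex Cover:\\
Beating the Trivial Envy Bound Is as Hard as Exact Optimization}
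\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the allocation of $m$ houses to $n$ agents who sit on a graph, each prefer a set of houses, and can envy only their neighbours. Given a vertex cover of size $k$, Dhar, Hota, Dey and Kolay minimize the number of envious agents, and subject to this maximize the number of happy agents, in time $(2m)^k(n+m)^{O(1)}$. We ask how far this can be improved, even at the price of optimality.

An allocation with at most $k$ envious agents can always be found in polynomial time. We prove that distinguishing optimum $0$ from optimum $k$ is $\mathsf{W[SAT]}$-hard with parameter $k$, even on bipartite graphs with $m=n$. Moreover, with no complexity assumption, this promise problem is equivalent to exact optimization: for every $\gamma\ge0$, an $f(k)(n+m)^{\gamma k+O(1)}$-time algorithm for it gives one of the same form, with the same $\gamma$, for minimizing envy and maximizing happiness. Finally, suppose that satisfiability of nondeterministic branching programs has no exponential speedup over exhaustive search. Then for all fixed $k\ge3$ and $\varepsilon>0$, the promise problem has no $O(n^{k-\varepsilon})$-time algorithm and the exact problem has no $O(n^{k+1-\varepsilon})$-time algorithm. For $m=n$, time $n^{k+2+o(1)}$ suffices. Our hard instances use preference sets of unbounded size.
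\end{abstract}

\section{Introduction}

When rooms, offices or flats are handed out one per person, people tend to judge the outcome by looking at those they know. Graphical house allocation models this by placing the agents on the vertices of a graph. In the version with approval preferences, each agent has a set of preferred houses and is \emph{happy} if it receives one of them. An agent is \emph{envious} if it is not happy and some neighbour holds a house that it prefers.

Dhar, Hota, Dey and Kolay~\cite{DHDK} consider two tasks in this model. The first, which we call \ME, is to minimize the number of envious agents. The second, \HME, is to maximize the number of happy agents among the allocations of minimum envy. One of their algorithms is designed for networks in which a set of $k$ agents touches every edge. It tries all ways of housing these agents, completes each attempt by a matching, and solves both tasks in time $(2m)^k(n+m)^{O(1)}$. They also prove $\mathsf{NP}$-hardness for vertex covers of size $n^{\varepsilon}$.

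This leaves two questions about small covers. Is the search through $m^k$ choices necessary? If it is, can we avoid it by accepting a few more envious agents than the optimum? We show that the two questions are the same question, and we answer it under explicit complexity assumptions.

\subsection{Contributions}

Throughout, the instance comes with a vertex cover of size $k$. Our starting point is a simple observation: at most $k$ agents ever need to be envious, and such an allocation can be found in polynomial time (Theorem~\ref{thm:trivial}). We call $k$ the trivial bound.

Let \GAP\ be the problem of telling optimum $0$ from optimum $k$, on bipartite agent graphs with $m=n$. It is solved by any approximation algorithm with additive error $k-1$, and by any approximation algorithm with a finite ratio. Our main construction reduces satisfiability of formulas, and of a more general model that we call linkage programs, to \GAP\ (Theorem~\ref{thm:gap}). It has three consequences.

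First, approximation is no easier than exact optimization. If \GAP\ can be solved in time $f(k)(n+m)^{\gamma k+O(1)}$, then so can \HME, with the same $\gamma$ (Theorem~\ref{thm:equiv}). In particular, either all three problems are fixed-parameter tractable or none is. We also identify the infimum of the achievable $\gamma$: it is the optimal exponent for satisfiability of linkage programs (Theorem~\ref{thm:exponent}). These results are unconditional.

Second, \GAP\ is $\mathsf{W[SAT]}$-hard, and hence $\mathsf{W}[t]$-hard for every $t$ (Theorem~\ref{thm:wsat}). Unless $\mathsf{FPT}=\mathsf{W[SAT]}$, no algorithm running in time $f(k)(n+m)^{O(1)}$ can always beat the trivial bound by one agent, even on instances that admit no envy at all.

Third, we locate the exponent for each fixed $k\ge 3$ to within one. Assume that satisfiability of nondeterministic branching programs has no exponential speedup (Hypothesis~\ref{hyp}). Then no $O(n^{k+1-\varepsilon})$-time algorithm tells optimum $0$ from optimum at least $k-1$, and no $O(n^{k-\varepsilon})$-time algorithm solves \GAP\ (Theorem~\ref{thm:fixed}). For $m=n$, the algorithm of~\cite{DHDK} with a fast matching routine takes time $n^{k+2+o(1)}$. So on these instances it can be improved by at most a factor $n^{1+o(1)}$.

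\subsection{Related Work}

Gan, Suksompong and Voudouris~\cite{GSV} decide in polynomial time whether an envy-free house allocation exists when everyone sees everyone. Kamiyama, Manurangsi and Suksompong~\cite{KMS} show that optimizing the number of envious agents is hard in that setting, and Madathil, Misra and Sethia~\cite{MMS} prove $\mathsf{W}[1]$-hardness in the number of envious agents. The agent graph there is complete, so these results do not concern small vertex covers.

Beynier et al.~\cite{Beynier} introduce local envy-freeness for house allocation with strict rankings. They prove that its existence is $\mathsf{W}[1]$-hard parameterized by vertex cover. Apart from~\cite{DHDK}, this is the closest result that we know. It concerns exact existence, and it does not cover approval preferences. Misra and Nayak~\cite{MN} prove $\mathsf{W}[1]$-hardness by vertex cover for binary valuations when agents receive bundles. Hosseini et al.~\cite{Hosseini} minimize the total envy over all edges. For that objective, Inamdar, Jain and Pandey~\cite{IJP} give an algorithm that is fixed-parameter tractable in the vertex cover number plus the number of house types. Our lower bounds apply to total envy as well (Remark~\ref{rem:total}).

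Subexponential algorithms for satisfiability with fixed clause width were announced in October 2026; see~\cite{AfterETH,SH}. We therefore use neither ETH nor SETH. We follow Abboud, Hansen, Vassilevska Williams and Williams~\cite{AHVW} in reducing from branching programs. The case for proving lower bounds that are equivalent to their hypotheses is made, for other problems, in~\cite{Exactly}.

Several of our tools are standard. Theorem~\ref{thm:trivial} uses the alternating-path decomposition that also underlies envy-free matchings~\cite{AS}. Controlling an allocation through the number of dummy houses comes from~\cite{MMS,DHDK}. Lemma~\ref{lem:match} is the classical correspondence between disjoint paths and matchings~\cite{IP}, and Claim~\ref{clm:unfold} is a form of the unfolding of Kao, Lam, Sung and Ting~\cite{KLST}. Splitting variables into blocks follows~\cite{PW}. The main new ingredient is a gadget in which the same $k$ agents both choose an assignment and police one another's choices. A single non-envious agent among them forces all the other choices to be valid, and a parity block recovers the one that is missing.

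\section{Preliminaries}

An instance has a set $\A$ of $n$ agents, a set $\Hs$ of $m\ge n$ houses, a graph $\G$ on $\A$, and a set $\Pf_a\subseteq\Hs$ of preferred houses for each agent $a$. It also includes a vertex cover $S$ of $\G$ of size $k\ge1$. An \emph{allocation} is an injection $\phi:\A\to\Hs$. Agent $a$ is \emph{happy} if $\phi(a)\in\Pf_a$. It is \emph{envious} if it is not happy and $\phi(a')\in\Pf_a$ for some neighbour $a'$. The \emph{envy} of $\phi$ is the number of envious agents, and the \emph{optimum} is the least envy of an allocation. A \emph{dummy} house is preferred by nobody. We write $[t]=\{1,\dots,t\}$. Logarithms are binary, and all algorithms are deterministic.

The first two problems below are \textsc{Optimal House Allocation of Agent Network} and \textsc{Optimally Happy House Allocation of Agent Network} of~\cite{DHDK}.

\defproblem{\ME}{An instance as above.}{Find an allocation of minimum envy.}

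\defproblem{\HME}{An instance as above.}{Among the allocations of minimum envy, find one with the most happy agents.}

\defproblem{\GAP}{An instance with $m=n$ in which $\G$ is bipartite with $S$ as one side, promised to have optimum $0$ or $k$.}{Is the optimum $0$?}

\begin{definition}
Let $\gamma\ge0$. One of these problems \emph{has rate $\gamma$} if it can be solved in time $f(k)(n+m)^{\gamma k+c}$ for some computable function $f$ and constant $c\ge 0$.
\end{definition}

Rate $0$ is fixed-parameter tractability. The algorithm of~\cite[Section~5]{DHDK} has rate $1$.

\begin{definition}
A \emph{linkage program} over Boolean variables $x_1,\dots,x_\nu$ has a finite set $V$ of nodes, with disjoint subsets $R$ of \emph{sources} and $Z$ of \emph{sinks}. Each node $v\notin Z$ \emph{reads} one variable and has two successor sets $\Gamma_0(v),\Gamma_1(v)\subseteq V\setminus R$. For an input $x$, let $x(v)$ be the value of the variable read by $v$, and let $D_x$ be the digraph with arcs from each $v\notin Z$ to the nodes of $\Gamma_{x(v)}(v)$. The program \emph{accepts} $x$ if $D_x$ contains $|R|$ vertex-disjoint paths from $R$ to $Z$. It is \emph{satisfiable} if it accepts some input. Its \emph{size} is $|V|$.
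\end{definition}

A linkage program with one source is a nondeterministic branching program. A formula over $\wedge,\vee,\neg$ with $\ell$ leaves gives such a program of size $\ell+1$: use one node per leaf and one sink, and evaluate from left to right, skipping subformulas that no longer matter. We can fix a variable to a value $\beta$ without changing the size, by giving each node $v$ that reads it the set $\Gamma_\beta(v)$ as both successor sets.

\begin{lemma}\label{lem:match}
A linkage program accepts $x$ if and only if there is an injection $\mu:V\setminus Z\to V\setminus R$ with $\mu(v)\in\{v\}\cup\Gamma_{x(v)}(v)$ for all $v\in V\setminus Z$.
\end{lemma}

\begin{proof}
Given the paths, send each non-sink node on a path to the next node, and each other non-sink node to itself. Every source lies on a path, so this is an injection into $V\setminus R$.

Conversely, start at a source and apply $\mu$ repeatedly. Since $\mu$ is injective and its image contains no source, no node is repeated. Thus every step follows an arc of $D_x$, and the walk ends in a sink. For the same reason, walks from different sources are disjoint.
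\end{proof}

The class $\mathsf{W[SAT]}$ consists of the problems with a parameterized reduction to \textsc{Weighted Formula Satisfiability}. That problem asks whether a given Boolean formula has a satisfying assignment with exactly $\kappa$ true variables, where $\kappa$ is the parameter. The class contains $\mathsf W[t]$ for every $t$~\cite{DF}. For Theorem~\ref{thm:fixed} we use the following assumption, of the kind proposed in~\cite{AHVW}.

\begin{hypothesis}\label{hyp}
There is no $\varepsilon>0$ for which satisfiability of nondeterministic branching programs with $\nu$ variables and size $L$ can be decided in time $2^{(1-\varepsilon)\nu}L^{O(1)}$.
\end{hypothesis}

It follows from the same statement for formulas, or for CNF formulas with arbitrarily many clauses of unbounded width. To our knowledge, the recent algorithms for fixed clause width do not refute it.

\section{The Trivial Bound: Easy to Reach, Hard to Beat}

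We begin with the polynomial-time guarantee.

\begin{theorem}\label{thm:trivial}
Given an instance with a vertex cover $S$ of size $k$, an allocation with envy at most $k$ can be found in polynomial time.
\end{theorem}

\begin{proof}
Take a maximum matching in the bipartite graph that joins each agent to its preferred houses. If at most $k$ agents are unmatched, extend the matching arbitrarily to an allocation.

Otherwise the set $F$ of unmatched houses has more than $k$ elements, since $m\ge n$. Let $\Hs'\supseteq F$ be the set of houses reachable from $F$ by alternating paths, and let $\A'$ be the set of agents that prefer some house in $\Hs'$. There is no augmenting path, so each agent of $\A'$ is matched, and its partner lies in $\Hs'$.

Give each agent of $\A'$ its partner, give the agents of $S\setminus\A'$ houses from $F$, and complete the allocation arbitrarily. The agents of $\A'$ are happy. An agent outside $\A'\cup S$ prefers no house of $\Hs'$, while all its neighbours lie in $S$ and hold houses of $\Hs'$. So only agents of $S$ can be envious.
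\end{proof}

The next lemma is the core of the paper. It concerns programs over $kb$ variables, divided into $k$ blocks of $b$ variables. We write an input as $x=(x^1,\dots,x^k)$ with $x^i\in\{0,1\}^b$.

\begin{lemma}\label{lem:main}
Let $k\ge2$ and $b\ge1$, and let $\Pi_1,\dots,\Pi_k$ be linkage programs over these variables, of total size $\sigma\ge1$. We can construct, in time $\widetilde O(n^2)$, an instance with $2^b\le n=m=O(k^22^b+k\sigma)$ whose agent graph is bipartite with a side $S$ of size $k$, such that the following hold.
\begin{enumerate}
\item[(a)] If some input is accepted by all the programs, then the optimum is $0$.
\item[(b)] If the optimum is less than $k$, and for each $j$ the program $\Pi_j$ reads no variable of block $j$, then some $\Pi_j$ is satisfiable.
\item[(c)] If the optimum is less than $k-1$, then every $\Pi_j$ is satisfiable.
\end{enumerate}
\end{lemma}

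\begin{proof}
Put $q=k(2^b+1)$, and take $k$ disjoint copies of each program. The houses are as follows.
\begin{itemize}
\item For $i\in[k]$, there is a set $H_i=\{h_{i,y}:y\in\{0,1\}^b\}$ of \emph{choice houses} and a set $J_i$ of $q+1-2^b$ \emph{filler houses}. Let $T_i=H_i\cup J_i$, so that $|T_i|=q+1$, and let $J=\bigcup_iJ_i$.
\item In each copy of each program, every non-source node $v$ has a \emph{node house} $g_v$.
\item Dummy houses bring the number of houses up to the number of agents.
\end{itemize}
The agents, their preferences and the edges are as follows.
\begin{itemize}
\item The cover is $S=\{a_1,\dots,a_k\}$. Agent $a_i$ prefers the houses of $\bigcup_{j\ne i}T_j$.
\item For $i\in[k]$, there is a set $W_i$ of $q$ agents, adjacent only to $a_i$. They prefer the houses of $\bigcup_{j\ne i}H_j$.
\item There is a set $W_0$ of $|J|+k\sigma$ agents, adjacent to all of $S$. They prefer the houses of $J$.
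\item In each copy of each program, every non-sink node $v$ has two \emph{program agents} $p_{v,0}$ and $p_{v,1}$, adjacent to all of $S$. Suppose that $v$ reads bit $\ell$ of block $i$. Then $p_{v,\beta}$ prefers the choice houses $h_{i,y}$ with $y_\ell=\beta$, and the node houses $g_u$ of its own copy with $u\in(\{v\}\setminus R)\cup\Gamma_\beta(v)$.
\end{itemize}
There are no other edges; in particular, $S$ is independent. We have $|T_i|=|W_i\cup\{a_i\}|$, and there are at most $k\sigma\le|W_0|$ node houses. So the number of dummy houses is non-negative. The bounds on size and time follow from the description.

\medskip\noindent\textbf{Forward direction.}
Let $x$ be accepted by all the programs. Give $h_{i,x^i}$ to $a_i$, and give the other $q$ houses of $T_i$ to $W_i$. In each copy, take $\mu$ from Lemma~\ref{lem:match} and give $g_{\mu(v)}$ to $p_{v,x(v)}$ for each non-sink node $v$. The remaining agents receive the remaining node houses and the dummy houses.

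The neighbours of $a_i$ hold only houses of $T_i$, node houses and dummy houses, and $a_i$ prefers none of these. An agent outside $S$ sees only houses of the form $h_{i,x^i}$. An agent of $W_i$ sees just the one in $H_i$, which it does not prefer. The agents of $W_0$ and the agents $p_{v,1-x(v)}$ prefer none of them. The agents $p_{v,x(v)}$ are happy. Hence nobody is envious, which proves (a).

\medskip\noindent\textbf{Reverse direction.}
Let $\phi$ have envy less than $k$. Since $m=n$, every house is allocated.

\begin{claim}\label{clm:own}
If $a_i$ holds a house of $T_1\cup\dots\cup T_k$, then that house is in $H_i$. In particular, no agent of $S$ is happy.
\end{claim}

\begin{proof}
If $a_i$ holds a house of $J$, then every agent of $W_0$ is happy or envious. At most $|J|$ of them are happy, so at least $k$ are envious. If $a_i$ holds a house of $H_j$ with $j\ne i$, then every agent of $W_i$ is happy or envious. At most $(k-1)2^b$ of them are happy, so again at least $k$ are envious. Both cases contradict the choice of $\phi$.
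\end{proof}

Call block $i$ \emph{guarded} if $a_j$ is non-envious for some $j\ne i$.

\begin{claim}\label{clm:guard}
If block $i$ is guarded, then $a_i$ holds a house of $H_i$ and no program agent does.
\end{claim}

\begin{proof}
Let $a_j$ be non-envious, with $j\ne i$. It is not happy, so neither $a_j$ nor any of its neighbours holds a house of $\bigcup_{r\ne j}T_r$. Its neighbours include all program agents, which proves the second assertion.

These $(k-1)(q+1)$ houses are therefore held by agents of $\bigcup_{r\ne j}(W_r\cup\{a_r\})$. That set has exactly $(k-1)(q+1)$ members, so each of them holds one of these houses. In particular $a_i$ does, and by Claim~\ref{clm:own} its house is in $H_i$.
\end{proof}

\begin{claim}\label{clm:sat}
If $\Pi_j$ reads only guarded blocks, then it is satisfiable.
\end{claim}

\begin{proof}
For each guarded block $i$, define $x^i$ by $\phi(a_i)=h_{i,x^i}$. Choose the other blocks arbitrarily. Among the $k$ copies of $\Pi_j$ there is one with no envious program agent.

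Let $v$ be a non-sink node of this copy, reading from block $i$. The agent $p_{v,x(v)}$ prefers the house of its neighbour $a_i$ and is not envious, so it is happy. By Claim~\ref{clm:guard} its house is not in $H_i$. Hence it holds a node house $g_{\mu(v)}$ of this copy, with $\mu(v)\in(\{v\}\setminus R)\cup\Gamma_{x(v)}(v)$. The map $\mu$ is injective because $\phi$ is. By Lemma~\ref{lem:match}, $\Pi_j$ accepts $x$.
\end{proof}

As the envy is less than $k$, some $a_j$ is non-envious. All blocks other than $j$ are then guarded, and Claim~\ref{clm:sat} gives (b). If the envy is less than $k-1$, then two agents of $S$ are non-envious. All blocks are then guarded, and Claim~\ref{clm:sat} gives (c).
\end{proof}

In case (b) one block may be lost, and we do not know which. A parity block makes up for this.

\begin{theorem}\label{thm:gap}
Let $k\ge2$ and $b\ge1$, and let $\Pi$ be a linkage program of size $L\ge1$ with at most $(k-1)b$ variables. We can construct, in time $\widetilde O(n^2)$, an instance of \GAP\ with $|S|=k$ and $2^b\le n=O(k^2(2^b+L))$. Its optimum is $0$ if $\Pi$ is satisfiable, and $k$ otherwise.
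\end{theorem}

\begin{proof}
Regard $\Pi$ as a program on blocks $1,\dots,k-1$, and put $\Pi_k=\Pi$. For $j<k$, obtain $\Pi_j$ from $\Pi$ by changing each node $v$ that reads a bit of block $j$, say bit $\ell$, as follows.
\begin{itemize}
\item Replace $v$ by $k-1$ layers of nodes, which read bit $\ell$ of the $k-1$ blocks other than $j$, one block per layer.
\item The first layer is $v$ itself. Each later layer has two nodes, which record the parity of the bits read so far.
\item If the parity of all $k-1$ bits is $\beta$, the last layer has the original set $\Gamma_\beta(v)$ as its successors.
\end{itemize}
This gadget can be entered only at $v$, so it carries at most one of the disjoint paths. Thus $\Pi_j$ does not read block $j$, and it accepts $x$ exactly when $\Pi$ accepts $(x^1,\dots,x^{k-1})$ with $x^j$ replaced by $\bigoplus_{i\in[k]\setminus\{j\}}x^i$. Each node of $\Pi$ is replaced in at most one of the programs, so their total size is at most $3kL$. Apply Lemma~\ref{lem:main}.

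\medskip\noindent\textbf{Forward direction.}
If $\Pi$ accepts $(x^1,\dots,x^{k-1})$, set $x^k=x^1\oplus\dots\oplus x^{k-1}$. Every $\Pi_j$ accepts $x$, so the optimum is $0$ by (a).

\medskip\noindent\textbf{Reverse direction.}
If $\Pi$ is unsatisfiable, then so is every $\Pi_j$. The optimum is at least $k$ by (b), and at most $k$ by Theorem~\ref{thm:trivial}.
\end{proof}

\section{Exact Algorithms from Approximate Ones}

We now reduce in the opposite direction, from \HME\ to linkage programs. Composing the two reductions turns any algorithm for \GAP\ into an exact one.

\subsection{Encoding the Exact Problem}

Define
\[
\val(\phi)=(n+1)\cdot|\{\text{non-envious agents}\}|+|\{\text{happy agents}\}|,\qquad B=n(n+2).
\]
Then $0\le\val(\phi)\le B$, and \HME\ asks for an allocation of maximum value.

\begin{lemma}\label{lem:encode}
Given an instance and an integer $\tau$ with $0\le\tau\le B$, we can construct in polynomial time a linkage program $\Lambda_\tau$ with $k(\lceil\log m\rceil+1)$ variables that is satisfiable if and only if some allocation has value at least $\tau$. From any accepted input, such an allocation can be computed in polynomial time.
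\end{lemma}

\begin{proof}
The input plays the role of the guess in the algorithm of~\cite{DHDK}. It has one field of $\lceil\log m\rceil+1$ bits for each $u\in S$. The field encodes a house $h_u$, through a fixed surjection from bit strings onto $\Hs$, and a flag $z_u\in\{0,1\}$. The flag promises that $u$ will not be envious. For an input $x$, classify the pairs $(a,h)\in\A\times\Hs$ as follows.
\begin{itemize}
\item The pair is \emph{forbidden} if $a\in S$ and $h\ne h_a$. It is also forbidden if $a$ has a neighbour $u\in S$ with $z_u=1$, $h_u\notin\Pf_u$ and $h\in\Pf_u$.
\item For $a\in S$, the pair is \emph{safe} if $z_a=1$. For $a\notin S$, it is safe if $h\in\Pf_a$, or if $h_u\notin\Pf_a$ for all neighbours $u$ of $a$.
\end{itemize}
Set $w_x(a,h)=0$ for a forbidden pair, and otherwise set
\[
w_x(a,h)=B+(n+1)\cdot\mathbf 1[(a,h)\text{ is safe}]+\mathbf 1[h\in\Pf_a].
\]
Let $\omega(x)$ be the maximum weight of a matching between $\A$ and $\Hs$ under $w_x$.

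\begin{claim}\label{clm:weights}
For every allocation $\phi$ there is an $x$ with $\omega(x)\ge nB+\val(\phi)$. For every $x$, a matching of weight at least $nB+\tau$ is an allocation of value at least $\tau$.
\end{claim}

\begin{proof}
Given $\phi$, take $h_u=\phi(u)$, and take $z_u=1$ exactly when $u$ is non-envious. No pair $(a,\phi(a))$ is forbidden, and such a pair is safe exactly when $a$ is non-envious. So $\phi$ has weight $nB+\val(\phi)$.

Conversely, $n-1$ pairs weigh at most $(n-1)(B+n+2)<nB$ in total. A matching of weight at least $nB+\tau$ therefore has $n$ pairs, none of them forbidden. It is an allocation $\phi$ with $\phi(u)=h_u$ for $u\in S$, and every agent in a safe pair is non-envious. Hence its weight is at most $nB+\val(\phi)$.
\end{proof}

Next we remove the weights. Let $K=B+n+2$, which bounds all of them. Let $U_x$ be the bipartite graph on $\A\times[K]$ and $\Hs\times[K]$ in which $(a,i)$ and $(h,j)$ are adjacent when $i+j\le w_x(a,h)+1$.

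\begin{claim}\label{clm:unfold}
The maximum size of a matching in $U_x$ is $\omega(x)$.
\end{claim}

\begin{proof}
A pair $(a,h)$ of weight $w$ gives the $w$ disjoint edges joining $(a,i)$ to $(h,w+1-i)$ for $i\in[w]$. So $U_x$ has a matching of size $\omega(x)$.

By Egerv\'ary's theorem~\cite[Chapter~17]{Schrijver}, there are non-negative integers $y_v$, for $v\in\A\cup\Hs$, with sum $\omega(x)$ and with $y_a+y_h\ge w_x(a,h)$ for all pairs. If $i>y_a$ and $j>y_h$, then $i+j\ge w_x(a,h)+2$. So the vertices $(v,i)$ with $i\le y_v$ cover all edges of $U_x$, and there are at most $\omega(x)$ of them.
\end{proof}

For a fixed pair $(a,h)$, being forbidden is a disjunction of conditions on single fields, and being safe is a conjunction of such conditions. A deterministic branching program can therefore compute $w_x(a,h)$ by reading the fields in turn, each with a decision tree of size $O(m)$, and carrying two bits from one field to the next. So each potential edge of $U_x$ has a deterministic \emph{test} of size $O(km)$ for its presence.

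The program $\Lambda_\tau$ consists of $nB+\tau$ sources, the nodes $\A\times[K]$, the sinks $\Hs\times[K]$, and a private test for each potential edge. On every input, each source has all of $\A\times[K]$ as successors, and $(a,i)$ has as successors the first nodes of the tests of its potential edges. The test for $(a,i)$ and $(h,j)$ leads to the sink $(h,j)$ if the edge is present, and to a dead end otherwise.

Vertex-disjoint paths from the sources to the sinks correspond to matchings of $U_x$. By Claim~\ref{clm:unfold}, $\Lambda_\tau$ accepts $x$ if and only if $\omega(x)\ge nB+\tau$. Claim~\ref{clm:weights} now gives both assertions; for the second, compute a maximum-weight matching under $w_x$.
\end{proof}

\subsection{The Equivalence}

\begin{theorem}\label{thm:equiv}
For every $\gamma\ge0$, if one of \GAP, \ME\ and \HME\ has rate $\gamma$, then all three have rate $\gamma$.
\end{theorem}

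\begin{proof}
An algorithm for \HME\ solves \ME, and one for \ME\ solves \GAP. So suppose that \GAP\ can be solved in time $f(k)(n+m)^{\gamma k+c}$, and consider an instance of \HME. Put $M=n+m$.

We find the largest $\tau$ for which $\Lambda_\tau$ is satisfiable, find an accepted input by fixing the variables one at a time, and convert it into an allocation. By Lemma~\ref{lem:encode}, this allocation is optimal. The procedure makes $M^{O(1)}$ satisfiability queries. Each concerns a program with $k(\lceil\log m\rceil+1)$ variables and size at most $M^{c_0}$, where $c_0$ is an absolute positive integer.

To answer a query, apply Theorem~\ref{thm:gap} with cover size and block length
\[
k'=\lceil k/c_0\rceil+1,\qquad b=c_0(\lceil\log M\rceil+1).
\]
Then $(k'-1)b$ is at least the number of variables, and $2^b\le(4M)^{c_0}$. The resulting instance of \GAP\ has $O(k^2M^{c_0})$ agents. Since $c_0k'\le k+2c_0$, it is solved in time
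\[
f(k')\cdot\bigl(O(k^2M^{c_0})\bigr)^{\gamma k'+c}\le f'(k)\,M^{\gamma k+c_0(2\gamma+c)}
\]
for a computable $f'$. All other work is polynomial. So \HME\ has rate $\gamma$.
\end{proof}

Algorithm~\ref{alg} summarizes the procedure.

\begin{algorithm}[htbp]
\caption{Solving \HME\ with an algorithm for \GAP}\label{alg}
\begin{algorithmic}[1]
\State Let \textsc{Sat}$(\Lambda)$ apply Theorem~\ref{thm:gap} to $\Lambda$ with $k'$ and $b$, and report whether the optimum is $0$
\State $\tau\gets$ the largest value in $\{0,\dots,B\}$ for which \textsc{Sat}$(\Lambda_\tau)$ holds; \ $\Lambda\gets\Lambda_\tau$
\For{each variable $x_i$}
\State Fix $x_i=0$ in $\Lambda$ if \textsc{Sat} still holds afterwards; otherwise fix $x_i=1$
\EndFor
\State \Return a maximum-weight matching under $w_x$
\end{algorithmic}
\end{algorithm}

The same two reductions tell us exactly what an improved rate would mean.

\begin{theorem}\label{thm:exponent}
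The infimum of the rates of the three problems equals the infimum of all $\gamma\ge0$ for which satisfiability of linkage programs with $\nu$ variables and size $L$ can be decided in time $2^{\gamma\nu}L^{O(1)}$. In particular, some rate below $1$ is achievable if and only if such a satisfiability algorithm exists for some $\gamma<1$.
\end{theorem}

\begin{proof}
Given such a satisfiability algorithm, use it as \textsc{Sat} in Algorithm~\ref{alg}. We have $\nu\le k(\log m+2)$, so \HME\ is solved in time $(4m)^{\gamma k}(n+m)^{O(1)}$ and has rate $\gamma$.

Conversely, let \GAP\ have rate $\gamma$ with constant $c$. Fix $k\ge2$ and apply Theorem~\ref{thm:gap} with $b=\lceil\nu/(k-1)\rceil$. The instance has $O(2^bL)$ agents, so building and solving it takes time
\[
O\bigl((2^bL)^{\gamma k+c+3}\bigr)=2^{\nu(\gamma k+c+3)/(k-1)}L^{O(1)},
\]
where the hidden constants depend on $k$. The coefficient of $\nu$ tends to $\gamma$ as $k$ grows.
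\end{proof}

\section{Complexities for Growing and Fixed Vertex Cover Sizes}

We first let $k$ be part of the input.

\begin{theorem}\label{thm:wsat}
\GAP\ is $\mathsf{W[SAT]}$-hard parameterized by $k$. For every constant $\alpha\in(0,1)$, it is also $\mathsf{NP}$-hard on instances with $k\le n^\alpha$.
\end{theorem}

\begin{proof}
We reduce from \textsc{Weighted Formula Satisfiability}. Let $\psi$ be a formula in the variables $y_1,\dots,y_t$, and let $1\le\kappa\le t$. Put $k=\kappa+1$ and $b=\lceil\alpha^{-1}\log(t+1)\rceil$.

Introduce $\kappa$ blocks of $b$ variables. For $i\in[\kappa]$ and $u\in[t]$, let $E_{i,u}$ be the conjunction of $b$ literals which says that block $i$ is the binary representation of $u$. Let $\psi'$ be the conjunction of the following formulas:
\begin{itemize}
\item $\bigvee_{u}E_{i,u}$, for each $i$;
\item $\neg(E_{i,u}\wedge E_{i',u})$, for all $u$ and all $i<i'$;
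\item $\psi$, with each $y_u$ replaced by $\bigvee_iE_{i,u}$.
\end{itemize}
The first two groups say that the blocks list $\kappa$ distinct indices. So $\psi'$ is satisfiable exactly when $\psi$ has a satisfying assignment with $\kappa$ true variables. It has polynomial size and $(k-1)b$ variables.

Convert $\psi'$ into a branching program and apply Theorem~\ref{thm:gap}. Since $2^b=t^{O(1)}$, this takes polynomial time. The new parameter is $\kappa+1$, and $n^\alpha\ge2^{\alpha b}\ge t+1\ge k$. The source problem is both $\mathsf{W[SAT]}$-complete and $\mathsf{NP}$-hard, so both assertions follow.
\end{proof}

Now let $k$ be fixed and $m=n$. The algorithm of~\cite{DHDK} solves $O(n^k)$ weighted matching problems, which we may take to be those of Claim~\ref{clm:weights}. Each has $O(n^2)$ edges and polynomially bounded integer weights. Minimum-cost flow with $E$ arcs and polynomially bounded integer data can be computed in time $E^{1+o(1)}$~\cite{flow}. So \HME\ can be solved in time $n^{k+2+o(1)}$.

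Our last theorem comes within one of this exponent. The cover agents choose $k$ blocks of an assignment, and the matching searches through one more.

\begin{theorem}\label{thm:fixed}
Assume Hypothesis~\ref{hyp}, and fix $k\ge3$ and $\varepsilon>0$. On instances with $m=n$ whose agent graph is bipartite with a side $S$ of size $k$, no algorithm can
\begin{enumerate}
\item[(i)] distinguish optimum $0$ from optimum $k$ in time $O(n^{k-\varepsilon})$, or
\item[(ii)] distinguish optimum $0$ from optimum at least $k-1$ in time $O(n^{k+1-\varepsilon})$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $\varepsilon<1$. Put $r=k$ in case (i) and $r=k+1$ in case (ii), and suppose that the task can be done in time $O(n^{r-\varepsilon})$.

Let $\Pi$ be a nondeterministic branching program with $\nu$ variables and size $L$. Put $b=\lceil\nu/r\rceil$, and divide the variables into $r$ blocks of $b$, adding unused variables if necessary. For each of the $2^b$ assignments to the last block, take a copy of $\Pi$ with that block fixed. The nodes that read the last block now have two equal successor sets, so we let them read a variable of the first block instead.

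Turn the sources of the copies into ordinary nodes, and add one new source that has all of them as successors on every input. The resulting program $\Pi'$ has $(r-1)b$ variables and size $2^bL+1$. It is satisfiable if and only if $\Pi$ is.

In case (i), apply Theorem~\ref{thm:gap} to $\Pi'$. In case (ii), apply Lemma~\ref{lem:main} with $\Pi_1=\dots=\Pi_k=\Pi'$. By parts (a) and (c), the optimum is then $0$ if $\Pi'$ is satisfiable and at least $k-1$ otherwise.

In both cases $n=O(2^bL)$. Since $r-\varepsilon>2$, the time to build the instance is also $O(n^{r-\varepsilon})$. We thus decide satisfiability of $\Pi$ in time
\[
O\bigl((2^bL)^{r-\varepsilon}\bigr)=O\bigl(2^{(1-\varepsilon/r)\nu}L^{r}\bigr),
\]
contrary to Hypothesis~\ref{hyp}.
\end{proof}

\begin{remark}\label{rem:total}
Our instances have $m=n$ and can be read as instances with $0/1$ valuations. The total envy of an allocation, in the sense of~\cite{Hosseini,IJP}, is then the number of ordered pairs of neighbours in which the first envies the second. It is at least the number of envious agents, and the two vanish together. So Theorems~\ref{thm:wsat} and~\ref{thm:fixed} also hold for total envy, with ``optimum $k$'' read as ``optimum at least $k$''.
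\end{remark}

\section{Conclusion}

With a vertex cover of size $k$, envy at most $k$ is available in polynomial time. Guaranteeing envy $k-1$ on instances of optimum $0$ is already $\mathsf{W[SAT]}$-hard. An algorithm that does so at any rate would solve both problems of~\cite{DHDK} exactly at the same rate. Under Hypothesis~\ref{hyp}, rate $1$ is the best possible.

Two questions remain. For fixed $k\ge3$ and $m=n$, the exponent of the exact problem lies between $k+1$ and $k+2$ under that hypothesis, and we do not know its value. Also, our construction uses large preference sets. It would be interesting to determine the complexity when the parameter is $k$ plus the largest size of a preference set.

\end{document}
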